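# Preconditioners for Toeplitz-plus-Diagonal Systems Whose Generating Functions Have Thin Singular Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems $(T_S[f]+D)x=b$. Here $T_S[f]$ is the $d$-level Toeplitz matrix of a generating function $0\le f\le1$, restricted to an arbitrary subset $S$ of a cube of $N$ lattice points, and $D$ is an arbitrary nonnegative diagonal matrix. From $O(N)$ Fourier coefficients of $f$ and a lower bound $\delta>0$ for the smallest eigenvalue, we construct a preconditioner that gives a uniformly bounded condition number. Its cost is governed by the number of cubes, at each scale, near which $f+\delta$ varies by more than a fixed factor. If $O(H^k)$ cubes of side $2\pi/H$ are of this kind, the system is solved to accuracy $\epsilon$ in $N^{\max(1,\omega k/d)}$ arithmetic operations, up to powers of $\log(N/\delta\epsilon)$, where $\omega$ is an exponent for matrix multiplication. The cost is thus nearly linear for $k\le d/\omega$. This covers all positive powers of the distance to a smooth curve in three variables, or to a self-similar Cantor set of dimension $0.42$ in one variable. For $d/\omega<k\le d/2$, we prove that a smaller exponent, valid also when the count exceeds $H^k$ by a small power of $N$, would give a solver with exponent below $\omega$ for dense polynomially conditioned systems.

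**Abbreviated Title.** Toeplitz-plus-Diagonal Preconditioners

**Key words.** Toeplitz-plus-diagonal matrix, generating function, box dimension, preconditioned conjugate gradient method

**AMS(MOS) subject classifications.** 65F08, 65F10, 15B05, 68Q25

## 1. Introduction.

This paper concerns the cost of solving
$$Ax=b,\qquad A=T_S[f]+D,\tag{1}$$
where the Toeplitz matrix $T_S[f]$ has a nonnegative generating function of $d$ variables, and nothing is assumed about the index set $S$ or the diagonal matrix $D\ge0$. Such systems describe stationary random fields observed with gaps and unequal noise. They also describe convolution equations with a potential on an irregular domain.

R. Chan [4] showed that a smooth function of one variable with finitely many zeros of even order can be preconditioned by a band Toeplitz matrix with the same zeros. His proof compares two generating functions pointwise. It therefore survives restriction to $S$ and addition of $D$; see Chan and Ng [5] for Toeplitz-plus-band systems. For these functions, then, the difficulty of (1) is decided by the zeros of $f$ alone. We ask how far this principle extends.

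The band method meets two obstacles. A trigonometric polynomial cannot match a zero of fractional or infinite order, a Cantor set of zeros, or an interval of zeros, the last case being raised in [4, §6]. In several variables the comparison remains valid, see Serra [16], but the band system is itself expensive. Nested dissection [12] takes $O(N^{\omega(d-1)/d})$ operations for $d\ge2$, where $\omega$ is an exponent for matrix multiplication.

Other methods treat other parts of the problem. Fractional zeros with $D=0$ are considered by Noutsos, Serra-Capizzano and Vassalos [14], and Ng and Pan [13] precondition Toeplitz-plus-diagonal matrices with exponentially decaying entries. Rank-structured solvers [6] accept any $D$, but need off-diagonal blocks of low rank. Nearly linear methods are also known for diagonally dominant matrices [17], for fractional Laplacians on Lipschitz domains [3], and for elliptic operators with rough coefficients [15]. We know of no earlier nearly linear bound, valid for all $D$, when $f$ vanishes on a general curve or on a Cantor set.

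We will construct a spectrally equivalent preconditioner for every bounded $f\ge0$, given a positive lower bound for the spectrum of $A$. The positions and orders of the zeros need not be known. If $f$ varies slowly, in the relative sense, away from a set of box dimension $k$, the cost is $N^{\max(1,\omega k/d)}$ up to logarithms of $N$ and of that lower bound. Thus $k$ takes the place of the separator dimension $d-1$ in nested dissection. For $k\le d/2$ we also give a matching reduction from dense linear systems, with an arbitrarily small loss in the exponents.

The closest earlier algorithms are the multiresolution factorizations of Gines, Beylkin and Dunn [9] and of Schäfer, Sullivan and Owhadi [15], which eliminate scale by scale towards a single zero frequency. Eliminating in shells around an extended set of frequencies is an idea from the renormalization theory of Fermi surfaces [2]. We also use the decay argument of Combes and Thomas [7] and least squares approximate inverses as in Grote and Huckle [10]. The reduction uses sigma-delta quantization, see Daubechies and DeVore [8], and Prouhet's products, see [11].

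In §2 we join $f$ to a constant by a chain of smooth functions. In §3 we show that the corresponding inverses are related by block band matrices. The main theorem is proved in §4 and specialized in §5. The reduction is given in §6, and §7 contains concluding remarks.

We first fix the notation. Write $\int$ for the mean over the torus $[-\pi,\pi]^d$, and measure distances in the maximum norm. Let $0\le f\le1$ be measurable, $S\subset\{0,\dots,n-1\}^d$ and $N=n^d$. Put $t_x=\int f(\theta)e^{-ix\cdot\theta}$ and $T_S[f]=(t_{y-x})_{x,y\in S}$. Then
$$u^*T_S[f]u=\int f|\hat u|^2,\qquad \hat u(\theta)=\sum_{x\in S}u_xe^{-ix\cdot\theta}.$$
We are given $0<\delta\le1$ with $A\ge\delta I$, and we set $\ell=\log_2(8N/\delta)$.

Fix $K\ge2$. Divide the torus into $H^d$ equal cubes, and let $3Q$ be the union of a cube $Q$ and its neighbors. We call $Q$ *singular* if
$$\operatorname*{ess\,sup}_{3Q}(f+\delta)>K\operatorname*{ess\,inf}_{3Q}(f+\delta).$$
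The number of singular cubes is denoted by $m(H)$.

Fix $\omega\in(2,3]$ such that matrices of order $\nu$ can be multiplied in $O(\nu^\omega)$ operations. One may take $\omega=2.372$ [1]. Positive definite matrices can be inverted at the same cost [18]. We count exact arithmetic operations, comparisons and evaluations of elementary functions. Constants may depend on $d$, $K$ and $\omega$. The degree of a trigonometric polynomial means its largest degree in any one variable.

## 2. Smoothing the Generating Function.

Let $s$ be the power of two with $c_0\ell^2\le s<2c_0\ell^2$, where $c_0$ is a large constant. If $n<s$, then $A$ can be inverted in $\ell^{O(1)}$ operations. We therefore assume $s\le n$, and let $J$ be the largest integer with $s2^J\le n$.

A quantity is *moderate* if its size is at most $2^{O(\ell)}$, and *negligible* if its size is at most $2^{O(\ell)-s}$. The constants in these two definitions will not depend on $c_0$.

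We begin by passing to a finite grid $X=(\mathbb Z/p\mathbb Z)^d$. A point $\xi\in X$ stands for the frequency $2\pi\xi/p$. For a function $h$ on $X$, let $C[h]$ be the circulant matrix
$$C[h]_{x,y}=p^{-d}\sum_{\xi\in X}h(\xi)e^{2\pi i(x-y)\cdot\xi/p},\qquad x,y\in X,$$
and let $C_S[h]$ be its principal submatrix on $S$.

**Lemma 1.** *There are a power of two $p$, with $16dn\le p=O(n)$, and a real function $g$ on $X$, with $|g|\le3$, that have the following properties.*

*(a) $p^{-d}\sum_\xi g(\xi)P(2\pi\xi/p)=\int(f+\delta)P$ for all trigonometric polynomials $P$ of degree at most $3n$. In particular, $C_S[g]=T_S[f]+\delta I$.*

*(b) If $\mu\ge\delta$, and $\mu\le f+\delta\le K\mu$ almost everywhere within distance $2\pi s/n$ of $2\pi\xi/p$, then $3\mu/4\le g(\xi)\le3K\mu/2$.*

*The function $g$ can be computed from the $t_x$ with $|x|<p/2$ in $N\ell^{O(1)}$ operations.*

**Proof:** Let $\mathcal D_r(\theta)=\sum_{|x|\le r}e^{ix\theta}$ and $v=\lfloor n/s\rfloor$. Choose an integer $q=O(n)$ with $(1+4n/q)^{d/2}\le1+1/(4K)$, and put
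$$\Phi(\theta)=\prod_{i=1}^d\mathcal D_{q+4n}(\theta_i)\,\frac{\mathcal D_q(\theta_i)}{2q+1}\left(\frac{\mathcal D_v(\theta_i)}{2v+1}\right)^s.$$
The Fourier coefficients of $\Phi$ equal one for $|x|\le3n$ and vanish for $|x|>2q+5n$. Take $p>4q+10n$, and let $g$ be the restriction of $(f+\delta)*\Phi$ to the grid. The grid mean is exact for degrees below $p$, which gives (a).

The Cauchy–Schwarz inequality, applied to the first two factors, gives $\int|\Phi|\le1+1/(4K)$. Hence $|g|\le3$, and the negative part of $\Phi$ has mass at most $1/(8K)$. For $|\theta_i|\ge2\pi s/n$ the third factor is at most $2^{-s}$. Thus the mass of $|\Phi|$ on $|\theta|\ge2\pi s/n$ is at most $2^{1-s}$.

In (b), clipping $f+\delta$ to $[\mu,K\mu]$ therefore changes $g(\xi)$ by at most $2^{2-s}\le\mu/8$. After clipping, the convolution lies in $[\mu-\mu/8,\,K\mu+\mu/8]$. This proves (b). $\Box$

Since $p\ge16dn$, Bernstein's inequality gives
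$$\sup_\theta|P(\theta)|\le\tfrac53\max_{\xi\in X}|P(2\pi\xi/p)|\qquad\text{if }\deg P\le2n.\tag{2}$$

For $0\le j\le J$, put $w_j=p/2^j$ and $r_j=s2^j$. Let $\mathcal S_j$ be convolution on $X$ with $s/2$ copies of the uniform distribution on $\{0,\dots,w_j/s-1\}^d$ and $s/2$ copies of its reflection. This is a weighted average over distances less than $w_j/2$. With $v=w_j/s$, it multiplies the $x$-th Fourier coefficient by
$$\prod_{i=1}^d\left(\frac{\sin(\pi vx_i/p)}{v\sin(\pi x_i/p)}\right)^s,$$
which is at most $2^{-s}$ for $r_j\le|x|\le p/2$. Consequently, if $h$ is real and moderate, then $\mathcal S_jh$ differs negligibly on $X$ from a real trigonometric polynomial of degree $r_j$.

Let $\varphi=\log\max(g,\delta/2)$, so that $|\varphi|\le\ell$. Define the decreasing sets
$$B_j=\Big\{\xi:\ g(\xi)<\delta/2\ \text{ or }\max_{|\eta-\xi|\le w_j}\varphi(\eta)>\varphi(\xi)+\log2K\Big\}.$$
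Let $\varphi_j$ be the result of applying $\mathcal S_j$ to $\xi\mapsto\max_{|\eta-\xi|\le w_j/2}\varphi(\eta)$. Let $\chi_j$ be the result of applying $\mathcal S_j$ to the indicator of the $w_j/2$-neighborhood of $B_j$. Then
$$\varphi\le\varphi_j\le\varphi+\log2K\quad\text{outside }B_j.\tag{3}$$
Also $0\le\chi_j\le1$, with $\chi_j=1$ on $B_j$ and $\chi_j=0$ at distances greater than $w_j$ from $B_j$.

Starting from the constant $\psi_0=\varphi_0=\max\varphi$, we define
$$\psi_{j+1}=(1-\chi_j)\psi_j+\chi_j\varphi_{j+1}\quad(j<J),$$
$$F_j=e^{\psi_j}\quad(j\le J),\qquad F_{J+1}=g+(1-\chi_J)^2(F_J-g).$$
We smooth $\log g$ rather than $g$ because this preserves relative accuracy where $g$ is small.

Clearly $\delta/2\le F_j\le F_0\le3$ for $j\le J$, and $-3\le F_{J+1}\le F_0$. The difference $F_j-F_{j+1}$ is supported within distance $w_j$ of $B_j$. All these functions can be found in $N\ell^{O(1)}$ operations, using the Fast Fourier Transform for averages and repeated doubling for local maxima.

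**Lemma 2.** *(a) For $1\le j\le J$, the set $B_j$ is covered by $m(2^{j-1})$ cubes of side $2w_j$.*

*(b) For $j\le J$, the function $\psi_j$ differs negligibly on $X$ from a real trigonometric polynomial of degree $2r_j$ that is bounded by $2\ell$ on the torus.*

*(c) The matrix $\tilde A=C_S[F_{J+1}]+D$ satisfies $A\le\tilde A\le22KA$.*

**Proof:** Suppose that $2\pi\xi/p$ lies in a nonsingular cube $Q$ of the partition with $H=2^{j-1}$. Since $ps/n\le w_j$, Lemma 1(b) applies at every $\eta$ with $|\eta-\xi|\le w_j$, with $\mu=\operatorname{ess\,inf}_{3Q}(f+\delta)$. Hence $\xi\notin B_j$, which proves (a).

For (b), run the recursion with $\chi_j$ and $\varphi_j$ replaced by their polynomial approximations. The degree bound follows by induction, since $r_j+\max(2r_j,r_{j+1})\le2r_{j+1}$. Each of the $J\le\ell$ steps at most doubles the error and adds a negligible term. The bound on the torus follows from (2).

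For (c), let $\xi\notin B_J$, and let $j$ be the first index with $\xi\notin B_j$. Either $j=0$ or $\chi_{j-1}(\xi)=1$, so $\psi_j(\xi)=\varphi_j(\xi)$. Thus $\psi_J(\xi)$ is a convex combination of $\varphi_j(\xi),\dots,\varphi_J(\xi)$. By (3), $g\le F_J\le2Kg$ outside $B_J$. Since $\chi_J=1$ on $B_J$, we have everywhere
$$0\le F_{J+1}-g\le2K(1-\chi_J)^2g.$$

Let $P$ be the real polynomial of degree $r_J\le n$ that approximates $1-\chi_J$. By (2), $|P|\le2$. For a vector $u$ on $S$, Lemma 1(a) applies to $P^2|\hat u|^2$ and gives
$$u^*C_S[(1-\chi_J)^2g]u\le\int(f+\delta)P^2|\hat u|^2+\delta\|u\|^2\le5u^*(A+\delta I)u.$$
Hence $A+\delta I\le\tilde A\le(1+10K)(A+\delta I)\le22KA$. $\Box$

## 3. Properties of the Preconditioners.

Let $G[h]$ denote $(C_S[h]+D)^{-1}$, extended by zero to $X\times X$, and put $G_j=G[F_j]$. Then $G_0$ is diagonal, $G_{J+1}$ is the extension of $\tilde A^{-1}$, and $\|G_j\|\le2/\delta$ for all $j$. We will use the identity
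$$G[h']-G[h]=G[h]\,C[h-h']\,G[h'].\tag{4}$$
The next estimate is the reason why $S$ and $D$ may be arbitrary.

**Lemma 3.** *Let $\psi$ be a real trigonometric polynomial of degree $r\ge1$ with $|\psi|\le L$, where $L\ge1$. For every $S\subset X$ and every diagonal $D\ge0$,*
$$|G[e^\psi]_{x,y}|=O\big(e^L(rL)^d\big)\,e^{-|x-y|/(8rL)}.$$

**Proof:** Extend $S$ and $D$ periodically to $\mathbb Z^d$. Fix a coordinate vector $\mathbf e$, and let $a_0=1/(4rL)$. For complex $a$ with $|\operatorname{Re}a|\le a_0$, let $\mathcal A_a$ be the convolution operator generated by $e^{\psi(\theta+ia\mathbf e)}$, restricted to the extended set, plus the extended diagonal.

Put $\theta'=\theta-(\operatorname{Im}a)\mathbf e$. By Taylor's formula and Bernstein's inequality,
$$|\psi(\theta+ia\mathbf e)-\psi(\theta')|\le L(e^{ra_0}-1)\le\tfrac12.$$
The generating function therefore has real part at least $e^{-L-1/2}\cos\frac12\ge e^{-L}/2$. Restriction and addition of $D$ preserve this lower bound on the real part of the operator. Hence $\|\mathcal A_a^{-1}\|\le2e^L$.

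For imaginary $a$, the operator $\mathcal A_a$ is a diagonal unitary conjugate of $\mathcal A_0$, and
$$(\mathcal A_a^{-1})_{x,y}=e^{a(x-y)\cdot\mathbf e}(\mathcal A_0^{-1})_{x,y}.$$
By analytic continuation this holds throughout the strip. Taking $a=\pm a_0$ and varying $\mathbf e$, we get $|(\mathcal A_0^{-1})_{x,y}|\le2e^Le^{-a_0|x-y|}$.

On periodic vectors, $\mathcal A_0$ acts as $C_S[e^\psi]+D$. Thus $G[e^\psi]_{x,y}=\sum_{z\in\mathbb Z^d}(\mathcal A_0^{-1})_{x,y+pz}$ for $x,y\in S$. The claim follows from $\sum_{z\in\mathbb Z^d}e^{-a_0|z|/2}=O(a_0^{-d})$. $\Box$

All matrices below have $O(N)$ rows and columns, each attached to a point of $X$. We call such a matrix *$j$-local* if its norm is moderate and its entries are negligible at distances greater than $2^j\ell^{O(1)}$. Sums and products of a bounded number of $j$-local matrices are $j$-local.

By Lemma 2(b), Lemma 3 and (4), $G_j$ is $j$-local for $j\le J$. So is $C[F_j]$, as one sees by taking $S=X$, $D=0$ and $-\psi$ in Lemma 3. Every matrix of moderate norm is $J$-local, since $p=O(s2^J)$. Therefore
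$$G_j,\quad G_{j+1}\quad\text{and}\quad C[F_j-F_{j+1}]\quad\text{are $j$-local for }0\le j\le J.\tag{5}$$

We next introduce coordinates for the frequencies near $B_j$. Divide $X$ into cubes $Q$ of side $w_j$. Put $a_Q=\mathcal S_j1_Q$ and $\tilde a_Q=\mathcal S_j1_{3Q}$. Then $\sum_Qa_Q=1$ and $a_Q\tilde a_Q=a_Q$, and both functions are supported in one cube of side $4w_j$.

Call $Q$ *active* if its distance from $B_j$ is at most $4w_j$. Let $\mu_j$ be the number of active cubes. By Lemma 2(a),
$$\mu_0\le1,\qquad\mu_j=O(m(2^{j-1}))\quad(j\ge1).\tag{6}$$
Let $h_j=\max(1,2^{j-2})$. For active $Q$ and $x$ in the sublattice $h_jX$, define
$$(E_ju)_{Q,x}=h_j^{d/2}(C[a_Q]u)_x.$$
Define $\tilde E_j$ in the same way from $\tilde a_Q$. The index $(Q,x)$ is attached to $x$.

Multiplication by $h_j^d1_{h_jX}$ acts on Fourier transforms as the sum of all translations by elements of $(p/h_j)X$. Each nonzero translation moves the support of $\tilde a_Q$ off itself. Hence
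$$E_j^*\tilde E_j=\tilde E_j^*E_j=C[\pi_j],\qquad\pi_j=\sum_{Q\text{ active}}a_Q.$$
Likewise $E_j^*E_j=C[\sum a_Q^2]$ and $\tilde E_j^*\tilde E_j=C[\sum\tilde a_Q^2]$. Thus $E_j$ and $\tilde E_j$ have bounded norms, and they are $j$-local by the estimate for $\mathcal S_j$.

**Lemma 4.** *For $0\le j\le J$, let*
$$\Gamma_j=E_jG_jE_j^*,\qquad W_j=\tilde E_jC[F_j-F_{j+1}]\tilde E_j^*,$$
*and for $j<J$ let $R_j=E_{j+1}\tilde E_j^*$. Then $Y_j=(I-\Gamma_jW_j)^{-1}$ exists, and $\Gamma_j,W_j,R_j,Y_j$ are $j$-local. Moreover,*
$$\Gamma_{j+1}=R_jY_j\Gamma_jR_j^*,\tag{7}$$
$$G_{J+1}=G_0+G_0E_0^*U_0E_0G_0,\tag{8}$$
*where, with $\operatorname{Re}$ denoting the Hermitian part,*
$$U_J=\operatorname{Re}(W_JY_J),\qquad U_j=\operatorname{Re}(W_jY_j)+(R_jY_j)^*U_{j+1}R_jY_j.\tag{9}$$

**Proof:** We have $\pi_j=1$ within distance $3w_j$ of $B_j$. This region contains the support of $F_j-F_{j+1}$. It also contains the support of every active $a_Q$ of level $j+1$, which lies within distance $\frac{11}2w_{j+1}$ of $B_{j+1}\subset B_j$. Therefore
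$$C[F_j-F_{j+1}]=E_j^*W_jE_j,\qquad E_{j+1}=R_jE_j.$$

Put $P_j=E_jG_j$. By (4),
$$G_{j+1}-G_j=P_j^*W_jE_jG_{j+1},\qquad(I-\Gamma_jW_j)E_jG_{j+1}=P_j.$$
The second equation shows that $I+E_jG_{j+1}E_j^*W_j$ is the inverse of $I-\Gamma_jW_j$. Locality now follows from (5).

We also obtain $E_jG_{j+1}=Y_jP_j$. Hence $P_{j+1}=R_jY_jP_j$, which gives (7). Finally, $G_{j+1}-G_j=P_j^*W_jY_jP_j$. Taking Hermitian parts and summing over $j$ gives (8). $\Box$

## 4. Computational Cost and Storage Requirement.

For $a>0$, put
$$\mathcal W_a=N+\sum_{H=1,2,4,\dots;\ H\le n}(n/H)^d\,m(H)^a.$$
We can now prove the main result.

**Theorem 1.** *Let $0\le f\le1$ be measurable, let $S\subset\{0,\dots,n-1\}^d$, and let $D\ge0$ be diagonal. Suppose that $A=T_S[f]+D\ge\delta I$, where $0<\delta\le1$. From $S$, $D$, $\delta$ and the coefficients $t_x$ with $|x|=O(n)$, a deterministic algorithm constructs a positive definite operator $M$ with*
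$$\kappa(MA)\le30K.$$
*The construction takes $\mathcal W_\omega\ell^{O(1)}$ operations. The storage for $M$ and the cost of applying it are $\mathcal W_2\ell^{O(1)}$. Consequently (1) can be solved with relative error $\epsilon<1$ in the $A$-norm in*
$$\big(\mathcal W_\omega+\mathcal W_2\log(2/\epsilon)\big)\ell^{O(1)}$$
*operations. No constant depends on $f$, $S$, $D$, $n$ or $\delta$.*

Here $\kappa(MA)$ is the ratio of the extreme eigenvalues of $MA$.

**Proof:** Choose $\beta=\ell^{O(1)}$ so that the entries of $\Gamma_j,W_j,R_j,Y_j$ are negligible beyond distance $2^j\beta$. *Truncation* at level $j$ means deleting all entries beyond this distance. After grouping indices by their point of $h_jX$, a truncated matrix is a block band matrix. It has $O(N2^{-jd})$ block columns, each with $\ell^{O(1)}$ nonzero blocks. The blocks have order $\mu_j$, except that those of $R_j$ are $\mu_{j+1}$-by-$\mu_j$. Primes will denote computed matrices.

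We first compute $W_j$ and $R_j$ and truncate them to $W_j'$ and $R_j'$. Their entries are scaled Fourier coefficients, at points of $h_jX$, of the products $\tilde a_Q(F_j-F_{j+1})\tilde a_{Q'}$ and $a_{Q'}\tilde a_Q$. For each $Q$ only $O(1)$ such products are nonzero, and each needs one transform of size $(p/h_j)^d$. Since $\mu_j\le2^{jd}$, these transforms cost $O(N\ell)$ per level.

The matrix $E_0$ is either the identity or empty, so $\Gamma_0'=\Gamma_0$ is known. Given $\Gamma_j'$, let $Y_j'$ minimize
$$\|(I-\Gamma_j'W_j')Y-I\|_F\tag{10}$$
over all matrices $Y$ that vanish beyond distance $2^j\beta$. Let $\Gamma_{j+1}'$ be the truncation of $R_j'Y_j'\Gamma_j'R_j'^*$ at level $j+1$. We define $M$ on $S$ by (8) and (9), using the computed matrices.

To estimate the error, put $e_j=\|\Gamma_j'-\Gamma_j\|+2^{-s}$. The matrix $I-\Gamma_j'W_j'$ is within $2^{O(\ell)}e_j$ of $Y_j^{-1}$. As long as $e_j\le2^{-s/2}$, it is therefore invertible with a moderate inverse. The truncation of $Y_j$ is admissible in (10) and gives a value at most $2^{O(\ell)}e_j$. The minimizer does at least as well, so
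$$\|Y_j'-Y_j\|\le2^{O(\ell)}e_j.$$
Truncation increases a norm by at most a moderate factor. By (7), it follows that $e_{j+1}\le2^{O(\ell)}e_j$.

There are at most $\ell$ steps, so $e_j\le2^{O(\ell^2)-s}$. For large $c_0$ this also justifies the assumption $e_j\le2^{-s/2}$ inductively. The matrix $U_0$ is a sum of $O(\ell)$ products of $O(\ell)$ moderate factors, and hence
$$\|U_0'-U_0\|\le2^{O(\ell^2)-s}.$$
We fix $c_0$ so that this is at most $\delta/20$.

On $S$ we have $G_0^2\le(2/\delta)G_0$. We also have $G_0\le\tilde A^{-1}$, because $F_{J+1}\le F_0$. Thus (8) gives
$$0.9\,\tilde A^{-1}\le M\le1.1\,\tilde A^{-1}.$$
By Lemma 2(c), $\kappa(MA)\le30K$.

It remains to count operations. Problem (10) separates into one least squares problem per block column. Each has full column rank and dimensions at most $\mu_j\ell^{O(1)}$, so its normal equations can be solved in $\mu_j^\omega\ell^{O(1)}$ operations. Including the band products, level $j$ costs
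$$N2^{-jd}(\mu_j+\mu_{j+1})^\omega\ell^{O(1)},$$
where $\mu_{J+1}=0$. By (6), the total is $\mathcal W_\omega\ell^{O(1)}$.

Applying $U_j'$ requires a bounded number of band matrix-vector products and one application of $U_{j+1}'$. This gives the same count with exponent $2$, and that count also bounds the storage. Finally, the preconditioned conjugate gradient method needs $O(\log(2/\epsilon))$ iterations, and a product with $A$ costs $O(N\ell)$. $\Box$

## 5. Generating Functions with Thin Singular Sets.

We now bound $m(H)$ under a condition on $f$ that does not involve $\delta$.

**Theorem 2.** *Let $Z$ be a nonempty closed subset of the torus which, for every $H\ge1$, can be covered by $c_1H^k$ cubes of side $1/H$. Suppose that $0\le f,f_0\le1$ and $f_0/c_1\le f\le c_1f_0$. Suppose also that $f_0$ is locally Lipschitz outside $Z$, and that almost everywhere there*
$$|\nabla f_0(\theta)|\le c_1\frac{f_0(\theta)\log(e/f_0(\theta))}{\operatorname{dist}(\theta,Z)},\tag{11}$$
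*the right side being zero where $f_0=0$. Then for every $S$ and every diagonal $D\ge0$ with $A\ge\delta I$, the system (1) can be solved with relative error $\epsilon$ in the $A$-norm in*
$$\Big(N^{\max(1,\omega k/d)}+N^{\max(1,2k/d)}\log(2/\epsilon)\Big)\ell^{O(1)}$$
*operations. If moreover $k<d$ and $f\ge\operatorname{dist}(\cdot,Z)^\alpha/c_1$ for some $\alpha>0$, one may take $\ell=O(\log 2N)$ for all $S$ and $D$. The constants may depend on $c_1$, $k$ and $\alpha$.*

**Proof:** The function $t\log(e/t)$ increases on $[0,1]$. Considering $t\le\delta$ and $t\ge\delta$ separately, we get $t\log(e/t)\le(t+\delta)\log(e/\delta)$. Hence (11) implies
$$|\nabla\log(f_0+\delta)|\le c_1\ell/\operatorname{dist}(\theta,Z).$$
If the distance from $Q$ to $Z$ exceeds a large multiple of $\ell/H$, then $f_0+\delta$ varies on $3Q$ by a factor of at most two. Taking $K=2c_1^2$, we obtain $m(H)=O(\ell^dH^k)$, and Theorem 1 applies.

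For the last assertion, let $\|u\|=1$, so that $|\hat u|^2\le N$. The $\rho$-neighborhood of $Z$ has measure $O(\rho^{d-k})$. If $\rho$ is a small multiple of $N^{-1/(d-k)}$, it therefore carries at most half of $\int|\hat u|^2$. Thus $u^*Au\ge\rho^\alpha/(2c_1)$. $\Box$

After normalization, condition (11) holds for $\operatorname{dist}(\theta,Z)^\alpha$ and for $\exp(-\operatorname{dist}(\theta,Z)^{-\alpha})$. It is preserved by finite products, with $Z$ replaced by the union of the sets. It is also preserved if $f_0$ is multiplied by a separate constant in $[0,1]$ on each component of the complement of $Z$. Hence $f$ may jump across $Z$, and it may vanish on open sets bounded by $Z$.

For $d=1$, the cost is nearly linear whenever $k\le0.42$. The functions of [4] with finitely many zeros have $k=0$, and so does the example in [4, §7] that vanishes on an interval.

For $d=3$, the inequality $\omega\le3$ allows $k=1$. For example, for any $\alpha>0$,
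$$f(\theta)=11^{-\alpha}\big[(\cos\theta_1+\cos\theta_2-1)^2+1-\cos\theta_3\big]^\alpha$$
is comparable to a power of the distance to a smooth closed curve. All the systems (1) generated by it can be solved in $N(\log N)^{O(1)}\log(2/\epsilon)$ operations. When $\alpha$ is an integer the matrix is banded, and the nested dissection bound is about $N^{1.58}$.

## 6. Generating Functions with Larger Singular Sets.

For $k>d/\omega$, our bound is the cost of inverting a dense matrix of order $N^{k/d}$. We show that for $k\le d/2$, an arbitrary polynomially conditioned dense system of nearly this order can be placed inside (1).

Positivity is the obstacle. A small relative change of $D$ causes only a small relative change of $A$, so an ill-conditioned matrix cannot be stored in such a change. We store it instead in the positions of the ones of a zero-one diagonal.

In this section $p$ is a new period and $\zeta=e^{2\pi i/p}$. Auxiliary letters are reused, and constants may depend on the fixed parameters $k$, $\eta$ and $c$.

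**Lemma 5.** *Fix $0<\eta<1$ and $c\ge1$. For every large integer $q$ there are integers $p$ and $L$, with $q^{1+\eta}\le p=O(q^{1+\eta})$ and $30q<L<p-30q$, for which the following holds. Given*
$$W(z)=\sum_{8q\le j<15q}W_jz^j,\qquad\sum_j|W_j|\le p^{-3},$$
*one can compute in $O(p\log p)$ operations a set $\Lambda\subset\mathbb Z/p\mathbb Z$ of $L$ elements such that the polynomials*
$$\chi_+(z)=\prod_{x\in\Lambda}(1-z\zeta^{-x}),\qquad\chi_-(z)=\prod_{x\notin\Lambda}(1-z\zeta^{-x})$$
*have these properties:*

*(a) the coefficients of $\chi_\pm-(1\pm W)$ of degree below $15q$ have absolute sum $O(p^{-c})$;*

*(b) $|\chi_\pm(\zeta^x)|=O(1)$ for all $x$.*

**Proof:** Let $\sigma\ge2$ be a large constant integer. Put
$$R=2^{\sigma+1},\qquad w=2^{\sigma R},\qquad P=\lceil q^{1+\eta}\rceil,\qquad p=wP.$$
For large $q$ we have $P>30q$.

Let $y_t$ be the real $P$-periodic sequence with
$$\sum_{t=0}^{P-1}y_te^{-2\pi ijt/P}=-jW_j\qquad(0\le j\le P/2),$$
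where missing coefficients $W_j$ are zero. It has mean zero, and $\sum_t|y_t|\le30qp^{-3}\le p^{-2}$. Write $y=\nabla^\sigma v$, where $\nabla$ is the cyclic backward difference. Round each $v_t$ to an integer $v_t+e_t$ with $|e_t|\le1/2$. Then
$$k_t=2^\sigma+y_t+(\nabla^\sigma e)_t$$
is an integer between $0$ and $R$, and the $k_t$ have mean $2^\sigma$.

For $0\le\rho<R$, define
$$g_\rho(z)=1-\prod_{i=0}^{\sigma-1}\big(1-z^{2^{\sigma\rho+i}}\big).$$
These polynomials have coefficients $0$ and $\pm1$, have disjoint supports in $\{1,\dots,w-1\}$, and satisfy $g_\rho(1)=1$. Let $g_*$ be the sum of all monomials that occur in them with coefficient $-1$. Then
$$\Lambda(z)=\sum_{t=0}^{P-1}z^{wt}\Big(g_*(z)+\sum_{\rho<k_t}g_\rho(z)\Big)$$
has coefficients $0$ and $1$. Let $\Lambda$ be its set of exponents. Its size is $L=P(g_*(1)+2^\sigma)\ge P$. It contains no multiple of $w$, so $p-L\ge P$.

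Modulo $z^p-1$ we have
$$\begin{aligned}\Lambda(z)={}&(g_*(z)+2^\sigma)\sum_tz^{wt}+\sum_tz^{wt}\sum_{\rho<k_t}(g_\rho(z)-1)\\&+(1-z^w)^\sigma\sum_te_tz^{wt}+\sum_ty_tz^{wt}.\end{aligned}\tag{12}$$

Take $z=\zeta^{-j}$ with $1\le j<15q$. The first term vanishes, the next two are $O(P(q/P)^\sigma)$, and the last is $-jW_j$. The coefficient of $z^j$ in $\log\chi_+$ is $-\Lambda(\zeta^{-j})/j$, and $\chi_+\chi_-=1-z^p$. For large $\sigma$ it follows that
$$\log\chi_\pm=\pm W+O(p^{-c})$$
in the algebra of polynomials modulo $z^{15q}$, normed by the absolute sum of the coefficients. In this algebra $W^2=0$. Exponentiation gives (a).

We next claim that $1_\Lambda-L/p$ is the second cyclic difference of a bounded sequence. The first term of (12) has period $w$ and mean $L/p$, so the claim holds for that term after the mean is subtracted. The second and third terms are $(1-z)^2$ times polynomials with bounded coefficients. The last has mean zero and absolute sum at most $p^{-2}$, so two cyclic summations leave it bounded. This proves the claim.

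Put $\lambda(x)=\log|1-\zeta^x|$ for $x\ne0$, and $\lambda(0)=-\log p$. Since $\prod_{x\ne0}|1-\zeta^x|=p$, we have $\sum_x\lambda(x)=0$. The second differences of $\lambda$ are $O((1+|x|)^{-2})$, so their absolute sum is bounded. Summing by parts twice, we find that $\sum_{x\in\Lambda}\lambda(x_0-x)=O(1)$ for every $x_0$. For $x_0\notin\Lambda$ this sum is $\log|\chi_+(\zeta^{x_0})|$, while for $x_0\in\Lambda$ we have $\chi_+(\zeta^{x_0})=0$. The same argument applies to the complement of $\Lambda$, which proves (b). $\Box$

**Theorem 3.** *Let $0<k\le d/2$, $\gamma\ge1$ and $\eta_0>0$. Suppose that for every $c_2$ there is an algorithm, with input as in Theorem 1, that solves (1) with relative error $N^{-c_2}$ in $O(N^\gamma)$ operations whenever*

*(i) $S$ is the whole cube, $D$ has diagonal entries $0$ and $1$, and $N^{-c_2}\le f\le1$;*

*(ii) $m(H)\le N^{\eta_0}H^k$ for $H\le n$, with $K=2$ and $\delta=N^{-c_2}$.*

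*Then for all $c_3,\eta_1>0$, every complex linear system of order $\nu$ with condition number at most $\nu^{c_3}$ can be solved with relative error $\nu^{-c_3}$ in $O(\nu^{\gamma d/k+\eta_1})$ operations.*

**Proof:** Let the dense system have matrix $B$ and right side $h$. After scaling and padding, we may assume that $\nu=2^{\mu d}$ for an integer $\mu$, that $\|B\|\le1$, and that $\|B^{-1}\|=\nu^{O(1)}$. Put $q=\lceil\nu^{1/k}\rceil$. Take $p$ and $L$ from Lemma 5, with $\eta$ small and $c$ large. Let $X=(\mathbb Z/p\mathbb Z)^d$, $\tau=p^{-2c}$ and $\varepsilon=p^{-d-3}$. Let $\mathbf e$ be the first coordinate vector.

*The diagonal.* Let $\mathcal I$ be the set of points whose $d$ coordinates are all of the form
$$\sum_{i<\mu}b_i2^{\lfloor id/k\rfloor},\qquad b_i\in\{0,1\}.$$
It has $\nu$ elements, which we use to index $B$. Since $d/k\ge2$, it lies in $[0,q/2)^d$, and the sums $a+2a'$ with $a,a'\in\mathcal I$ are distinct. Define
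$$W(x)=\varepsilon\sum_{a,a'\in\mathcal I}B_{a',a}\,\zeta^{(8q\mathbf e+a+2a')\cdot x},\qquad x\in X.$$

On each line parallel to $\mathbf e$, this is a polynomial in $z=\zeta^{x_1}$ whose coefficients have absolute sum at most $\varepsilon\nu^2\le p^{-3}$. Apply Lemma 5 on every such line. We obtain a set $\Lambda\subset X$ and bounded functions $\chi_\pm$ on $X$, such that $\chi_+$ vanishes on $\Lambda$, $\chi_-$ vanishes off $\Lambda$, and
$$\chi_\pm=1\pm W+\chi_\pm^{\rm hi}+O(\sqrt\tau)\tag{13}$$
uniformly. The functions $\chi_\pm^{\rm hi}$ are bounded. Their frequencies have first coordinate in $[15q,L]$ for the plus sign and in $[15q,p-L]$ for the minus sign.

*The generating function.* Put $F(\xi)=\tau$ for $0\le\xi_1\le L$ and $F(\xi)=1$ for $L+q\le\xi_1\le p-q$. On the two remaining strips, interpolate $\log F$ linearly in $\xi_1$. Then, for $a\in\mathcal I$, reset $F$ to $\tau$ at the *wells* $-4q\mathbf e-a$, and to $1$ at the *peaks* $4q\mathbf e+2a$.

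*The periodic system.* Expand functions on $X$ in the characters $\zeta^{\xi\cdot x}$, and use the Euclidean norm of the coefficients. Let $r$ have coefficients $h$ at the peaks and zero elsewhere. Since $C[F]r=r$, the solution of
$$(C[F]+\operatorname{diag}1_\Lambda)u=r\tag{14}$$
minimizes
$$\mathcal E(u)=\|C[F]^{1/2}(u-r)\|^2+\|1_\Lambda u\|^2.$$
Let $y=(\varepsilon B)^{-1}h$, so that $\|h\|\le\|y\|$. We show that the vector $y'$ of coefficients of $u$ at the wells approximates $y$.

Let $Y$ have coefficients $y$ at the wells and zero elsewhere. The frequencies of $WY$ have first coordinate in $[3.5q,5.5q]$, and its coefficients at the peaks are $\varepsilon By=h$. The frequencies of $\chi_+^{\rm hi}Y$ have first coordinate in $[10q,L]$. Hence all frequencies of
$$Y+(WY-r)+\chi_+^{\rm hi}Y$$
lie where $F=\tau$. Since $\chi_+Y$ vanishes on $\Lambda$, (13) gives
$$\mathcal E(u)\le\mathcal E(\chi_+Y)=O(\tau\|y\|^2).$$
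It follows that $\|u\|=O(\|y\|)$. It also follows that $1_\Lambda u$, and the part of $u-r$ at frequencies where $F=1$, have norm $O(\sqrt\tau\|y\|)$.

In particular, $\|\chi_-u\|=O(\sqrt\tau\|y\|)$. We compute the coefficients of $\chi_-u$ at the peaks from (13), up to errors $O(\sqrt\tau\|y\|)$.

- The term $u$ contributes $h$.
- The term $-Wu$ involves only frequencies of $u$ with first coordinate in $[-5.5q,-3q]$. There $F=1$ except at the wells, so this term contributes $-\varepsilon By'$.
- The term $\chi_-^{\rm hi}u$ involves only first coordinates in $[L+4q,p-10q]$. There $F=1$, so this term contributes zero.

Thus $\|h-\varepsilon By'\|=O(\sqrt\tau\|y\|)$, and
$$\|y'-y\|=O\big(p^{d+3-c}\|B^{-1}\|\big)\|y\|.$$
For large $c$, the vector $\varepsilon y'$ solves the dense system to the required accuracy.

*The Toeplitz system.* Let $f$ equal $F(\xi)$ on the cell of side $2\pi/p$ centered at $2\pi\xi/p$. Extend $1_\Lambda$, $u$ and $r$ periodically. Let $\mathcal A$ be the convolution operator on $\mathbb Z^d$ generated by $f$, plus multiplication by $1_\Lambda$. If a square summable $\Psi$ has its Fourier transform supported in the central cell, then (14) gives $\mathcal A(\Psi u)=\Psi r$.

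Take instead for $\Psi$ the $s$-fold convolution of the uniform distribution on $\{0,\dots,2p-1\}^d$. It is supported in the cube $S$ of side $n=2ps$, and its Fourier transform is at most $2^{-s}$ in modulus outside the central cell. Since $\|\mathcal A\|\le2$, with $D=\operatorname{diag}1_\Lambda$ on $S$ we obtain
$$\|(T_S[f]+D)(\Psi u)-\Psi r\|_2=O(2^{-s}p^{d/2}\|y\|).$$
Moreover $T_S[f]+D\ge\tau I$, and $\sum_{z\in\mathbb Z^d}\Psi(x+pz)=p^{-d}$ for all $x$. Choose $s$ to be a large multiple of $\log p$, and take $c_2$ large. Solving (1) with right side $\Psi r$, summing over periods and multiplying by $p^d$ then gives $u$ to any prescribed inverse power of $p$, relative to $\|y\|$.

*The count of singular cubes.* The set $\mathcal I$ meets at most $\max(1,\nu2^{-vk})$ dyadic cubes of side $2^v$, and $\nu\le p^k$. Hence the cells of the wells and peaks meet $O(H^k)$ of the sets $3Q$ when $H\le p$. They meet $O(s^dH^k)$ of them when $p<H\le n$.

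Elsewhere $\log F$ changes by $O(q^{-1}\log q)$ between adjacent cells. Any other cube can therefore be singular only if $H=O(q^\eta\log q)$. Altogether,
$$m(H)=O\big((q^\eta\log q)^dH^k\big).$$
This gives (ii) for small $\eta$ and large $\nu$.

Finally, $N=O(\nu^{(1+\eta)d/k}\log^d\nu)$. The set $\Lambda$, the coefficients of $f$, the right side and the output can all be computed in $O(N\log N)$ operations by Lemma 5 and the Fast Fourier Transform. Taking $\eta$ small completes the proof. $\Box$

For $d/\omega<k\le d/2$, Theorem 1 solves the systems in (i) and (ii) with exponent $\omega k/d+O(\eta_0)$. By Theorem 3, any exponent below $\omega k/d$, for any $\eta_0>0$, would give a dense solver with exponent below $\omega$.

## 7. Concluding Remarks.

In [4], finitely many zeros are removed by one band matrix. Here the singular frequencies at each scale are removed by block band matrices whose block size is proportional to the number of singular cubes. The index set and the diagonal enter the construction only through the diagonal matrix $G_0$, and they do not affect the bounds on its cost.

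Let $\omega_0$ be the infimum of the matrix multiplication exponents. Suppose that polynomially conditioned dense systems cannot be solved with an exponent below $\omega_0$. Then for $k\le d/2$, Theorems 1 and 3 identify $\max(1,\omega_0k/d)$ as the optimal exponent for polynomially conditioned systems with $m(H)\le N^{\eta_0}H^k$, in the limit $\eta_0\to0$.

The results have several limitations. The operation counts assume exact arithmetic and refer to the size of the enclosing cube rather than of $S$. The powers of $\ell$ are large, and we make no claim about practical speed. The lower bound is conditional, and its generating functions depend on $n$; we do not know whether a fixed power of a distance function can be equally hard. The optimal exponent for $k>d/2$ also remains open.

## References

1. Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z. and Zhou, R., *More Asymmetry Yields Faster Matrix Multiplication*, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2025.

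2. Benfatto, G. and Gallavotti, G., *Perturbation Theory of the Fermi Surface in a Quantum Liquid*, J. Stat. Phys., V59 (1990), pp. 541-664.

3. Borthagaray, J., Nochetto, R., Wu, S. and Xu, J., *Robust BPX Preconditioner for Fractional Laplacians on Bounded Lipschitz Domains*, arXiv:2103.12891.

4. Chan, R., *Toeplitz Preconditioners for Toeplitz Systems with Nonnegative Generating Functions*, IMA J. Numer. Anal., V11 (1991), pp. 333-345.

5. Chan, R. and Ng, K., *Fast Iterative Solvers for Toeplitz-plus-Band Systems*, SIAM J. Sci. Comput., V14 (1993), pp. 1013-1019.

6. Chandrasekaran, S., Gu, M. and Pals, T., *A Fast ULV Decomposition Solver for Hierarchically Semiseparable Representations*, SIAM J. Matrix Anal. Appl., V28 (2006), pp. 603-622.

7. Combes, J. and Thomas, L., *Asymptotic Behaviour of Eigenfunctions for Multiparticle Schrödinger Operators*, Comm. Math. Phys., V34 (1973), pp. 251-270.

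8. Daubechies, I. and DeVore, R., *Approximating a Bandlimited Function Using Very Coarsely Quantized Data*, Ann. of Math., V158 (2003), pp. 679-710.

9. Gines, D., Beylkin, G. and Dunn, J., *LU Factorization of Non-standard Forms and Direct Multiresolution Solvers*, Appl. Comput. Harmon. Anal., V5 (1998), pp. 156-201.

10. Grote, M. and Huckle, T., *Parallel Preconditioning with Sparse Approximate Inverses*, SIAM J. Sci. Comput., V18 (1997), pp. 838-853.

11. Hardy, G. and Wright, E., *An Introduction to the Theory of Numbers*, 5th Ed., Oxford University Press, 1979, Chapter XXI.

12. Lipton, R., Rose, D. and Tarjan, R., *Generalized Nested Dissection*, SIAM J. Numer. Anal., V16 (1979), pp. 346-358.

13. Ng, M. and Pan, J., *Approximate Inverse Circulant-plus-Diagonal Preconditioners for Toeplitz-plus-Diagonal Matrices*, SIAM J. Sci. Comput., V32 (2010), pp. 1442-1464.

14. Noutsos, D., Serra-Capizzano, S. and Vassalos, P., *Essential Spectral Equivalence via Multiple Step Preconditioning and Applications to Ill Conditioned Toeplitz Matrices*, arXiv:1404.5332.

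15. Schäfer, F., Sullivan, T. and Owhadi, H., *Compression, Inversion, and Approximate PCA of Dense Kernel Matrices at Near-Linear Computational Complexity*, Multiscale Model. Simul., V19 (2021), pp. 688-730.

16. Serra, S., *Preconditioning Strategies for Asymptotically Ill-Conditioned Block Toeplitz Systems*, BIT, V34 (1994), pp. 579-594.

17. Spielman, D. and Teng, S., *Nearly Linear Time Algorithms for Preconditioning and Solving Symmetric, Diagonally Dominant Linear Systems*, SIAM J. Matrix Anal. Appl., V35 (2014), pp. 835-885.

18. Strassen, V., *Gaussian Elimination Is Not Optimal*, Numer. Math., V13 (1969), pp. 354-356.
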